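# THE DEGREE OF TROPICAL SUPPORT VECTOR MACHINES FOR SMOOTH CLASS BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how closely a tropical polynomial classifier of degree $s$ can follow a fixed smooth class boundary, inside a fixed ball of $\mathbb R^D$. When the second fundamental form is definite, the best uniform error has order $s^{-3}$ for $D=2$, $s^{-3}\log s$ for $D=3$, and $s^{-2D/(D-1)}$ for $D\ge4$. The least misclassified volume then has order $s^{-4}\log^2s$ for $D=2$ and $s^{-2D/(D-1)}$ for $D\ge3$. When the contacts of the boundary with lines are nondegenerate and reach order $D$, the best uniform error has order $s^{-(2^D-1)/(2^{D-1}-1)}$. In $\mathbb R^3$, this gives $s^{-7/3}$ for negatively curved surfaces without flecnodes. Finally, for almost every rotation of any smooth closed boundary inside the ball, the least misclassified volume is $s^{-2D/(D-1)}$ up to logarithmic factors.

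## 1. Introduction

**Motivation and context.** The tropical support vector machines of Gärtner and Jaggi [8] label a point by the sector of a tropical hyperplane in which it lies. Allamigeon, Gaubert, Boïté and Molfessis [1] train them by solving a mean payoff game, and they fit curved boundaries through a Veronese embedding of degree $s$. The game has a state for each monomial, so its size is governed by $s$. They do not say how large $s$ has to be, and they report that well-chosen real exponents often do better than integer ones. We ask which degree a given smooth boundary requires, and what is lost by using integer exponents.

The closest earlier results count affine pieces with *real* slopes. Polytopes with $M$ facets approximate a convex body within $O(M^{-2/(D-1)})$ (Dudley, 1974 [7]; Bronshtein and Ivanov, 1975 [5]). Differences of max-affine functions with $M$ pieces approximate differences of Lipschitz convex functions within $O(M^{-2/D})$ (see Siahkamari et al., 2020 [12]). As degree $s$ offers about $s^D$ monomials, the latter rate corresponds to $s^{-2}$. For triangulations of quadratic surfaces, the convex and saddle cases differ only by constants (Atariah et al. [3]). Tropical hypersurfaces also describe decision boundaries of neural networks (Zhang et al., 2018 [13]). We know of no earlier sharp rate in terms of the degree.

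**The approximation problem.** The polynomials of [1] are homogeneous in $D+1$ variables. We set the last variable to zero, assume $D\ge2$, and write $m=D-1$. A *classifier of degree $s$* is then a function
$$f(x)=\max_{\alpha\in\mathcal A}(c_\alpha+\alpha\cdot x),\qquad \emptyset\ne\mathcal A\subset\{\alpha\in\mathbb N^D:\ \alpha_1+\dots+\alpha_D\le s\},$$
together with a sign for each monomial. The *sector* of a monomial is the closed convex set on which it attains the maximum.

Let $\Sigma$ be the boundary of a compact $C^\infty$ domain. Fix a smooth function $\psi$ with bounded derivatives, positive outside the domain, negative inside, and equal to the signed distance near $\Sigma$. Let $W$ be a closed ball whose interior meets $\Sigma$. A point $x\in W\setminus\Sigma$ is *correct* if all sectors containing it have the sign of $\psi(x)$, and *misclassified* otherwise.

The *risk* of a classifier is the volume of its misclassified points. Its *gap* is the supremum of their distances to $\Sigma$. We write $\mathrm{risk}_s$ and $\mathrm{gap}_s$ for the infima over classifiers of degree $s$.

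Throughout, $s$ is large, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\Sigma$ and $W$. Thus $\mathrm{risk}_s\lesssim\mathrm{gap}_s$. Distances are Euclidean; Hilbert's metric would only change the constants.

**Contribution.** We obtain the following orders, with matching upper and lower bounds (Theorems 5 and 7). The hypotheses concern only $\Sigma\cap W$. "Ordinary" is a transversality condition defined in Section 5.

| Boundary | Error | $D=2$ | $D=3$ | $D\ge4$ |
|---|---|---|---|---|
| definite curvature | risk | $s^{-4}\log^2s$ | $s^{-3}$ | $s^{-2D/(D-1)}$ |
| definite curvature | gap | $s^{-3}$ | $s^{-3}\log s$ | $s^{-2D/(D-1)}$ |
| ordinary, with a line contact of order $D$ inside $W$ | gap | $s^{-3}$ | $s^{-7/3}$ | $s^{-(2^D-1)/(2^{D-1}-1)}$ |

For instance, separating the two sides of an annulus of radius $1$ and width $\delta$ takes degree of order $\delta^{-1/3}$. Theorem 9 gives the risk of almost every rotation of any $\Sigma$ inside $W$, up to logarithmic factors.

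All these rates come from the places where $\Sigma$ is nearly parallel to a short integer vector. There the classifier has to form a staircase, and each step uses part of a convexity budget of size $O(s)$. The flatness theorem shows that paying for these steps is also sufficient.

## 2. Gap and spectral radius

For two finite point clouds, let $T_s$ be the Shapley operator that [1] attaches to their Veronese images of degree $s$. Its spectral radius $\rho(T_s)$ is negative exactly when the two tropical spans are disjoint, and then an eigenvector gives a separating classifier [1, Section 3.1]. Conversely, a separating classifier makes the spans disjoint, since open tropical half-spaces are tropically convex. The gap is the threshold for this criterion.

**Proposition 1.** *The number $\mathrm{gap}_s$ is the infimum of the $\delta>0$ such that $\rho(T_s)<0$ for any two finite clouds in $W$ lying on opposite sides of $\Sigma$, at distance more than $\delta$ from it.*

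*Proof.* Every $\delta>\mathrm{gap}_s$ has this property. Suppose that $\delta$ has it, and let $W_\delta$ be the set of points of $W$ at distance more than $\delta$ from $\Sigma$. Take increasing finite sets with dense union in $W_\delta$, and classifiers separating them, each with largest coefficient $0$. Along a subsequence, the exponents and signs are constant and the coefficients converge in $[-\infty,0]$.

In the limit, delete the monomials whose coefficient is $-\infty$ or whose sector meets $W$ in a set with empty interior. This does not change $f$ on $W$. If a point of $W_\delta$ were misclassified, a monomial of the wrong sign would be the only maximizer on a nearby open subset of $W_\delta$. That subset contains a data point, which late terms of the subsequence would misclassify. Hence $\mathrm{gap}_s\le\delta$. $\square$

We will use two classical facts. The first is Khinchin's *flatness theorem* [10]. There is a constant $\omega=\omega(D)>0$ such that every convex body $\mathcal K\subset\mathbb R^D$ without integer points satisfies
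$$\max_{p\in\mathcal K}k\cdot p-\min_{p\in\mathcal K}k\cdot p\le\omega\quad\text{for some }k\in\mathbb Z^D\setminus\{0\}.$$

The second concerns a convex function $G$ on $\mathbb R^D$ and a number $\eta>0$. The approximate subdifferential $P=\{p:\ G(x+v)\ge G(x)+p\cdot v-\eta\ \text{ for all }v\}$ is compact and convex, and [9, Chapter XI]
$$\max_{p\in P}p\cdot k=\inf_{t>0}\frac{G(x+tk)-G(x)+\eta}{t}.\tag{2.1}$$

From now on, $k$ is a nonzero integer vector, and $\partial_k=k\cdot\nabla$.

## 3. Integer directions

### 3.1. Classifiers from convex potentials

We call *potential* a $C^2$ function $G$ with $\nabla^2G\succeq sI$ on $\mathbb R^D$ and $|\nabla G|=O(s)$ within distance $1$ of $W$. Given a compact neighborhood $N$ of $\Sigma\cap W$ and a constant $A$, set
$$Z_k=\{x\in N:\ |\partial_k\psi(x)|\le A/s\}.$$

For quadratic $G$, the construction below is a labeled power diagram of empty balls, as in the power crust [2]. Flatness was applied to lattice approximation of the ball by Bárány and Larman [4].

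**Proposition 2.** *Let $A$ be a large enough constant. Let $G$ be a potential, and let $H_k\ge s|k|^2$ be numbers such that $\partial_k^2G\ge H_k$ on $Z_k$. There is a classifier of degree $O(s)$ for which every misclassified point $x$ satisfies, for some $k$,*
$$x\in Z_k\quad\text{and}\quad \operatorname{dist}(x,\Sigma)\le \frac{A}{sH_k}.$$

*Proof.* Put $F=G+\frac s2|x|^2$ and $X^\pm=\{x\in W:\pm\psi(x)\ge0\}$. For integer vectors $\alpha$ with $|\alpha|\le Cs$, where $C$ is a large constant, let
$$a^\pm_\alpha=\max_{y\in X^\pm}\big(\alpha\cdot y-F(y)\big),\qquad c_\alpha=-\min(a^+_\alpha,a^-_\alpha).$$
Give $\alpha$ the sign $+$ if $a_\alpha^+>a_\alpha^-$, and $-$ otherwise. Translating all exponents by one integer vector preserves the sectors, so this defines a classifier of degree $O(s)$.

Negative monomials are at most $F$ on $X^+$, and positive ones are at most $F$ on $X^-$. So $x$ is correct as soon as some monomial exceeds $F$ at $x$. For $x\in X^\pm\setminus\Sigma$, this happens if the convex set
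$$K_x=\{\alpha\in\mathbb R^D:\ F(x)+\alpha\cdot(y-x)<F(y)\ \text{ for all }y\in X^\mp\}$$
contains an integer point of norm at most $Cs$.

Let $x\in X^\pm$ be misclassified, at distance $\delta$ from $\Sigma$. Since $\nabla^2F\succeq2sI$, the set $K_x$ contains the open ball of radius $s\delta$ about $\nabla F(x)$. Hence $\delta\le\sqrt D/s$. For large $s$, all points within $O(1/s)$ of $x$ therefore lie in $N$.

Fix $r>0$ such that open balls of radius $r$ tangent to $\Sigma$ do not meet $\Sigma$. Let $n=\pm\nabla\psi(x)$ be the unit vector pointing away from $\Sigma$. The open ball of radius $r$ about $x+(r-\delta)n$ misses $X^\mp$. So, for $x+v\in X^\mp$,
$$|v|^2\ge2(r-\delta)\,n\cdot v+\delta(2r-\delta).$$
With $\beta=s(r-\delta)n$ and $\eta=sr\delta/2$, this gives $\frac s2|v|^2>\beta\cdot v+\eta$. Let $P$ be as in (2.1). Then $K_x$ contains the convex body
$$\mathcal K=\operatorname{conv}\big(\{\nabla F(x)\}\cup(P+sx+\beta)\big).$$
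Testing the definition of $P$ on unit vectors shows that all points of $\mathcal K$ have norm $O(s)$. Thus $\mathcal K$ has no integer point, and it has width at most $\omega$ along some $k$.

Both $\nabla F(x)$ and $\nabla F(x)+\beta$ belong to $\mathcal K$, so $|\partial_k\psi(x)|\le2\omega/(rs)$. Put $t_0=4\omega/H_k$. The segment $[x,x+t_0k]$ has length $O(1/s)$, and $\partial_k\psi$ varies on it by $O(t_0|k|^2)=O(1/s)$. It is therefore contained in $Z_k$ when $A$ is large.

It follows that $G(x+tk)-G(x)-t\,\partial_kG(x)$ is at least $H_kt^2/2$ for $0\le t\le t_0$. By convexity, it is at least $2\omega t$ for $t\ge t_0$. Now (2.1) gives
$$\omega\ge\max_{p\in P}\,(p-\nabla G(x))\cdot k\ge\min\big(\sqrt{2\eta H_k},\,2\omega\big).$$
Hence $\delta\le\omega^2/(rsH_k)$. $\square$

Let $\sigma_k$ be the area of $\Sigma\cap Z_k$. Near $\Sigma$, the gradient of $\psi$ is constant along normals. So, for every $K\ge1$, the classifier of Proposition 2 satisfies
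$$\mathrm{gap}\lesssim\frac1{s^2K^2}+\max_{|k|\le K}\frac1{sH_k},\qquad \mathrm{risk}\lesssim\frac1{s^2K^2}+\sum_{|k|\le K}\frac{\sigma_k}{sH_k}.\tag{3.1}$$
Passing from degree $O(s)$ to degree $s$ will only affect constants. The potential $G=s|x|^2$ already gives $\mathrm{gap}_s\lesssim s^{-2}$ for every $\Sigma$.

To do better, we add ridges to $G$. For a smooth function $u$ and $h>0$,
$$\nabla^2\sqrt{u^2+h^2}\ \succeq\ \frac{h^2}{(u^2+h^2)^{3/2}}\,\nabla u\,\nabla u^{\mathsf T}-\|\nabla^2u\|\,I,\tag{3.2}$$
and the gradient of $\sqrt{u^2+h^2}$ has norm at most $|\nabla u|$.

### 3.2. Two obstructions

Take a point of $\Sigma$ interior to $W$. After permuting coordinates, $\Sigma$ is near this point a graph $x_D=g(u)$ over a small open ball $B\subset\mathbb R^m$. Vertical distances to the graph are comparable to distances to $\Sigma$.

For a classifier $f$ of degree $s$ and a large constant $C_1$, the function
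$$\Phi(u)=f(u,g(u))+C_1s|u|^2$$
is a maximum of convex functions, and it is $O(s)$-Lipschitz. Its Laplacian is thus a positive measure, with
$$\Delta\Phi(B)\lesssim s.\tag{3.3}$$
For $k=(k',k_D)$ with $k'\ne0$, consider the positive measure $\mu_k=\partial_{k'}^2\Phi\le|k'|^2\Delta\Phi$, and set
$$\varphi_k=\partial_{k'}g-k_D,\qquad Y_k=\{u\in B:\ 1<20s\,\varphi_k(u)<4\}.$$

**Proposition 3.** *Let $\tau>0$, and let $E$ and $Y\subset Y_k$ be Borel sets such that $[u-\tau k',u+2\tau k']\subset Y$ for all $u\in E$. Suppose that*

$(*)$ *for each $u\in E$, there is $z\in(0,\tau/(20s))$ such that $(u,g(u)+z)$ and its translate by $\tau k$ are both correct.*

*Then $\mu_k(Y)\ge|E|/(6\tau)$. Moreover, $(*)$ holds if the gap is at most $\varepsilon$ and $\tau=C_2s\varepsilon$, for a suitable constant $C_2$.*

*Proof.* Fix $u\in E$ and let $\gamma(t)=(u+tk',g(u+tk'))$, so that $\gamma'=k+\varphi_ke_D$. Consider the four points
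$$x^0=\gamma(-\tau),\qquad x^1=\gamma(0)+ze_D,\qquad x^2=x^1+\tau k,\qquad x^3=\gamma(2\tau).$$
The bounds on $\varphi_k$ show that $x^1$ is above the graph and $x^2$ is below it. They also give $x^{i+1}-x^i=\tau k+z_ie_D$, with $|z_i|<\tau/s$ and $z_1=0$.

Let $\alpha^i$ be a maximizing exponent at $x^i$. Then
$$(\alpha^{i+1}-\alpha^i)\cdot(x^{i+1}-x^i)\ge0.$$
Hence the integer $(\alpha^{i+1}-\alpha^i)\cdot k$ exceeds $-1$, and so it is nonnegative. For $i=1$ the displayed inequality is strict, because $x^1$ and $x^2$ are correct points of different classes. Therefore $(\alpha^3-\alpha^0)\cdot k\ge1$.

Where $\Phi$ is differentiable and $\alpha$ is maximizing, we have $\partial_{k'}\Phi=\alpha\cdot k+\alpha_D\varphi_k+2C_1s\,u\cdot k'$. On $Y_k$, the middle term lies in $[0,1/5]$. Thus, for almost every $u\in E$,
$$\partial_{k'}\Phi(u+2\tau k')-\partial_{k'}\Phi(u-\tau k')\ge\tfrac12 .$$
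Integrating over $E$ gives
$$\frac{|E|}2\le\int_{-\tau}^{2\tau}\mu_k(E+tk')\,dt\le3\tau\,\mu_k(Y).$$

For the last claim, take $z=\tau/(40s)$. Both $x^1$ and $x^2$ are then at vertical distance at least $C_2\varepsilon/40$ from the graph. $\square$

The second obstruction does not use integrality. It adapts the classical count of facets of an approximating polytope. We call a point of $\Sigma$ *definite* if the second fundamental form is definite there.

**Proposition 4.** *If $\Sigma$ has a definite point interior to $W$, every classifier with at most $M$ monomials, even with real exponents, has risk $\gtrsim M^{-2/m}$. In particular, $\mathrm{risk}_s\gtrsim s^{-2D/m}$.*

*Proof.* By symmetry, we may assume that $g$ is strongly convex, so that the height $\ell(x)=x_D-g(u)$ is concave. Fix a small cylinder over $B$ containing a vertical neighborhood of the graph. For small $\eta>0$, let $V$ be its convex subset $\{\ell>-\eta\}$, and let $\Lambda=V\cap\{\ell<0\}$.

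Let $S$ be the intersection of $V$ with a sector that has the sign of the lower class. Either its projection on $B$ has diameter $O(\sqrt\eta)$, or strong convexity provides a midpoint $x\in S$ with $\ell(x)>\eta$.

In the first case, $|S\cap\Lambda|\lesssim\eta^{1+m/2}$. In the second case, $(S+x)/2$ is a misclassified subset of $S$, of volume $2^{-D}|S|$. Distinct sectors overlap in null sets, and points of $\Lambda$ lying in no such $S$ are misclassified. Hence
$$\eta\lesssim M\eta^{1+m/2}+\mathrm{risk}.$$
Take $\eta$ to be a small multiple of $M^{-2/m}$. $\square$

## 4. Convex boundaries

**Theorem 5.** *If every point of $\Sigma\cap W$ is definite, then*
$$\mathrm{gap}_s\asymp\begin{cases}s^{-3}&D=2,\\ s^{-3}\log s&D=3,\\ s^{-2D/(D-1)}&D\ge4,\end{cases}\qquad\qquad \mathrm{risk}_s\asymp\begin{cases}s^{-4}\log^2s&D=2,\\ s^{-2D/(D-1)}&D\ge3.\end{cases}$$

*Proof. Upper bounds.* Put $K=s^{1/m}$ and $S_j=\sum_{|k|\le K}|k|^{-j}$. For each $k$, write $\theta=k/|k|$ and $h=1/(s|k|)$. Given positive weights with $\sum w_k=s$, set
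$$G=Cs|x|^2+\sum_{|k|\le K}w_k\sqrt{(\partial_\theta\psi)^2+h^2}.$$
By (3.2), this is a potential when $C$ is large.

Take $N$ small. On $Z_k$ we have $|\partial_\theta\psi|\le Ah$, so $\theta$ is nearly tangent, and definiteness gives $|\partial_\theta^2\psi|\gtrsim1$. By (3.2), we can take $H_k\gtrsim w_ks|k|^3$ for $|k|\le K$. Also $\sigma_k\lesssim1/(s|k|)$, since the Gauss map is a local diffeomorphism.

We now apply (3.1), with $w_k=s|k|^{-3}/S_3$ for the gap and $w_k=s|k|^{-2}/S_2$ for the risk. We obtain
$$\mathrm{gap}\lesssim s^{-2D/m}+s^{-3}S_3,\qquad \mathrm{risk}\lesssim s^{-2D/m}+s^{-4}S_2^2 .$$
The sum $S_j$ has order $1$ if $D<j$, order $\log K$ if $D=j$, and order $K^{D-j}$ if $D>j$. This gives all five upper bounds.

*Lower bounds.* Proposition 4 settles the risk for $D\ge3$ and the gap for $D\ge4$. For the other cases, shrink $B$ so that $\nabla g$ is a bi-Lipschitz diffeomorphism onto its image. Fix a closed ball $B'$ in that image, and let $B''$ be the concentric ball of half the radius.

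*The plane.* Take $k=(q,p)$, where $p/q\in B''$ is a reduced fraction and $1\le q\le s^{1/5}$. These fractions are at least $s^{-2/5}$ apart, so the intervals $Y_k$ are disjoint. The interval $I_k=\{2<20s\varphi_k<3\}$ has length $\asymp1/(sq)$. For $u\in I_k$, the segment of Proposition 3 stays in $Y_k$ whenever $\tau\le c/(sq^2)$, with $c$ a small constant.

Suppose that the gap is at most $\varepsilon$, where $0<\varepsilon\le s^{-3}$. For one fixed $k$, Proposition 3 and (3.3) give $s\gtrsim|I_k|/(s\varepsilon)$. Hence $\varepsilon\gtrsim s^{-3}$.

Now suppose that the risk $R$ is at most $s^{-4}\log^2s$. Let $R_k$ be the area of the misclassified points with first coordinate in $Y_k$. Let $E$ be the set of $u\in I_k$ that satisfy the condition in $(*)$. The two test points are area-preserving functions of $(u,z)$, so
$$|I_k\setminus E|\,\frac{\tau}{20s}\le2R_k .$$
Thus $|E|\ge|I_k|/2$ whenever $80sR_k/|I_k|<\tau\le c/(sq^2)$. This range is nonempty, because $R_k=o(s^{-3}q^{-3})$. Applying Proposition 3 and letting $\tau$ tend to the lower end, we get
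$$R_k\cdot\Delta\Phi(Y_k)\gtrsim s^{-3}q^{-4}.$$
For large $Q$, the interval $B''$ contains $\asymp Q^2$ reduced fractions with $Q\le q<2Q$. By (3.3) and the Cauchy–Schwarz inequality,
$$Rs\gtrsim\Big(\sum_ks^{-3/2}q^{-2}\Big)^2\gtrsim s^{-3}\log^2s .$$

*The gap for $D=3$.* Suppose that the gap is at most $\varepsilon$, where $0<\varepsilon\le s^{-3}\log s$, and put $\tau=C_2s\varepsilon$. Consider all $k$ such that:

- $k'$ is primitive, with positive first coordinate and $|k'|\le s^{1/5}$;
- the line $\{\xi:k'\cdot\xi=k_3\}$ meets $B''$.

There are $O(s^{3/5})$ such vectors, and every long enough $k'$ occurs with $\asymp|k'|$ values of $k_3$. With $l$ ranging over the same family, let
$$E_k=\{u:\ \nabla g(u)\in B',\ \ 2<20s\varphi_k(u)<3,\ \ |\varphi_l(u)|>1/s\text{ for all }l\ne k\}.$$
The first two conditions define a set of area $\gtrsim1/(s|k'|)$. If $l'=k'$, the condition on $\varphi_l$ removes nothing from it. Otherwise $|\det(k',l')|\ge1$, and it removes area $O(s^{-2})$. Hence $|E_k|\gtrsim1/(s|k'|)$.

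Along the segments of Proposition 3, every $\varphi_l$ varies by $O(\tau s^{2/5})=o(1/s)$. So the segments through $E_k$ stay in $Y_k^*=Y_k\setminus\bigcup_{l\ne k}Y_l$. The sets $Y_k^*$ are disjoint, and therefore
$$s\gtrsim\sum_k\frac{\mu_k(Y_k^*)}{|k'|^2}\gtrsim\frac1{s^2\varepsilon}\sum_k|k'|^{-3}\gtrsim\frac{\log s}{s^2\varepsilon}.$$
The last step uses the positive density of primitive vectors in $\mathbb Z^2$. $\square$

*Remark 6.* Good classifiers of a disc inside $W$ are not convex. The edge normals of a decision boundary of degree $s$ are integer vectors with entries at most $s$ in absolute value, so none has slope in $(0,1/s)$. A convex polygon with such normals has an exterior angle $\gtrsim1/s$, and its gap is then $\gtrsim s^{-2}$.

## 5. Saddle-shaped boundaries

Without convexity, lines can touch $\Sigma$ to higher order. For a unit vector $\theta$, write $\psi_i=\partial_\theta^i\psi$, with $\psi_0=\psi$. The line through $x$ in direction $\theta$ has *contact of order $j$* if $\psi_j(x)$ is the first of these numbers that is not zero.

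We call $x\in\Sigma$ *ordinary* if, for every $\theta$ and every $1\le j\le D$,
$$\psi_1(x)=\dots=\psi_j(x)=0\ \Longrightarrow\ \nabla\psi_0(x),\dots,\nabla\psi_{j-1}(x)\text{ are linearly independent}.\tag{5.1}$$
These gradients are then orthogonal to $\theta$, so the left side cannot hold for $j=D$. Contacts at ordinary points thus have order at most $D$. The condition is of the type that defines Morin singularities [11], here for the projections of $\Sigma$.

The gradient of $\psi_i$ with respect to $\theta$ is $i\,\nabla\psi_{i-1}$. Hence (5.1) says that $\theta\mapsto(\psi_1,\dots,\psi_j)$ is a submersion on the sphere at each of its zeros.

In the plane, the ordinary points are those of nonzero curvature. In $\mathbb R^3$, they are the points of nonzero Gaussian curvature that are not *flecnodes*, that is, where no line has contact of order $4$ or more. At an ordinary point of negative curvature, the asymptotic tangents have contact of order $3$.

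In any dimension, the origin is ordinary on the graph of $g_2+\dots+g_D$, for generic forms $g_i$ of degree $i$ (Bertini's theorem). It carries a contact of order $D$ when $g_2,\dots,g_m$ have a nontrivial common real zero. This holds for all forms close to $g_i=u_1^{i-1}u_i$.

**Theorem 7.** *If every point of $\Sigma\cap W$ is ordinary, then*
$$\mathrm{gap}_s\lesssim s^{-(2^D-1)/(2^{D-1}-1)}.$$
*If moreover some line has contact of order $D$ with $\Sigma$ at a point interior to $W$, the reverse inequality holds too.*

*Proof.* Put $H=s^{1/(2^m-1)}$, so that the claimed order is $1/(s^2H)$.

*Upper bound.* By compactness, (5.1) holds on a compact neighborhood $N'$ of $\Sigma\cap W$. There is also $c_0\in(0,1]$ with $\max_{1\le i\le D}|\psi_i|\ge c_0$ on $N'$, for all $\theta$. Take $N$ in the interior of $N'$. Fix smooth cutoffs with values in $[0,1]$: a function $\zeta$ supported in $N'$ and equal to $1$ on $N$, and a function $\chi_0$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$.

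Let $K=\sqrt H$. For each $k$ with $q=|k|\le K$, take $\theta=k/q$. For each $1\le j\le m$, define
$$(h_{j+1},L)=\begin{cases}\big(1/q,\ \ s^{1/(2^j-1)}/q\big)&\text{if }j<m,\\[2pt] \big(1,\ \ (sq)^{1/(2^m-1)}\big)&\text{if }j=m,\end{cases}\qquad h_i=\frac{h_{i+1}^2}L\quad(i=j,\dots,1).$$
These numbers depend on $(k,j)$. In both cases $h_1=1/(sq)$. Since $L\ge q$, we also have $h_i\le1/q$ for $i\le j$. Set
$$b_{k,j}=\sum_{i=1}^j\sqrt{\psi_i^2+h_i^2},\qquad \chi_{k,j}=\zeta\prod_{i=1}^j\chi_0(q\psi_i),\qquad w_{k,j}=\frac{sH}{q^2L},$$
$$G=Cs|x|^2+\sum_{k,j}w_{k,j}\,\chi_{k,j}\,b_{k,j}.$$

Drop the indices for a moment. On the support of $\chi$ we have $b\lesssim1/q$, $|\nabla b|\lesssim1$, $|\nabla\chi|\lesssim q$ and $\|\nabla^2\chi\|\lesssim q^2$. Hence $|\nabla(\chi b)|\lesssim1$ there, and (3.2) gives
$$\nabla^2(\chi b)\succeq\chi\sum_{i=1}^j\frac{h_i^2}{(\psi_i^2+h_i^2)^{3/2}}\nabla\psi_i\nabla\psi_i^{\mathsf T}-O(q)\,I.\tag{5.2}$$
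To absorb the error terms, we show that, uniformly in $x\in N'$,
$$\sum_{(k,j):\ x\in\operatorname{supp}\chi_{k,j}}q\,w_{k,j}\lesssim s.\tag{5.3}$$

Fix $j$ and a dyadic $Q\le K$. By the submersion property and compactness, the directions with $|\psi_i(x)|\lesssim1/Q$ for all $1\le i\le j$ have measure $O(Q^{-j})$. Suppose that $Q\le|k|<2Q$ and $x\in\operatorname{supp}\chi_{k,j}$. Then the unit cube about $k$ lies in the cone over such a set of directions, within distance $O(Q)$ of the origin. Comparing volumes, there are $O(Q^{D-j})$ such vectors $k$.

For $j=m$, we have $qw=s\,q^{-1-1/(2^m-1)}$. These terms contribute $O\big(s\sum_QQ^{-1/(2^m-1)}\big)=O(s)$.

For $j=m-e$ with $e\ge1$, we have $qw=sH\,s^{-1/(2^j-1)}\le sH^{1-2^e}$. These terms contribute $O(sH^{1-2^e}K^{e+1})$, which is $O(s)$ because $(e+3)/2\le2^e$. This proves (5.3).

For large $C$, the function $G$ is therefore a potential, and its Hessian dominates each of the weighted positive terms in (5.2).

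Now let $x\in Z_k$, so that $|\psi_1|\le A/(sq)<c_0/q$. Let $j$ be the first index in $\{1,\dots,m-1\}$ with $|\psi_{j+1}(x)|\ge c_0/q$, and let $j=m$ if there is none. In both cases $\chi_{k,j}(x)=1$ and $|\psi_{j+1}(x)|\ge c_0h_{j+1}$.

Let $i\ge1$ be the first index with $|\psi_{i+1}(x)|\ge c_0h_{i+1}$. Then $i\le j$ and $|\psi_i(x)|\lesssim h_i$. Since $\partial_\theta\psi_i=\psi_{i+1}$, the $i$-th term of (5.2) gives
$$\partial_k^2G(x)\gtrsim q^2w_{k,j}\,\frac{h_{i+1}^2}{h_i}=sH.$$
By (3.1), the gap is $O(1/(s^2H))$.

*Lower bound.* At a contact of order $D$, the gradients of $\psi_0,\dots,\psi_{m-1}$ form a basis of $\theta^\perp$, while $\theta\cdot\nabla\psi_m=\psi_D\ne0$. The contact point is thus a nondegenerate zero of $(\psi_0,\dots,\psi_m)$. By the implicit function theorem, we may assume that $\theta=k/|k|$ for a fixed integer vector $k$.

Take the chart of Section 3.2 at this point. Since $k$ is tangent, $k'\neq0$. The function $g(u)-x_D$ is $\psi$ times a nonvanishing smooth function. By Leibniz's rule, its derivatives of orders $0,\dots,m$ along $k$ also have a nondegenerate common zero there. Writing $v_i=\partial_{k'}^{\,i-1}\varphi_k$, it follows that $v_1,\dots,v_m$ are local coordinates on $B$, centered at the contact point.

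Now put $h_i=H^{1-2^{m+1-i}}$. Then $h_1=1/s$, $h_{m+1}=1$ and $h_{i+1}^2/h_i=H$. Consider
$$Y=\{1<20sv_1<4,\ \ |v_i|<h_i\text{ for }2\le i\le m\},$$
$$E=\{2<20sv_1<3,\ \ |v_i|<h_i/2\text{ for }2\le i\le m\}.$$
Suppose that the gap is at most $\varepsilon$, where $0<\varepsilon\le1/(s^2H)$. Then $\tau=C_2s\varepsilon=o(1/s)$, so Proposition 3 applies and gives
$$\mu_k(Y)\gtrsim\frac{h_1\cdots h_m}{s\varepsilon}.\tag{5.4}$$

To bound $\mu_k(Y)$ from above, suppose first that $\Phi$ is smooth. With $X_i=\partial/\partial v_i$, we have $k'=\sum_{i=1}^m v_{i+1}X_i$. By convexity, on $Y$,
$$\nabla^2\Phi(k',k')\lesssim\sum_{i=1}^m h_{i+1}^2\,\nabla^2\Phi(X_i,X_i).$$
Moreover $\nabla^2\Phi(X_i,X_i)=X_i^2\Phi+O(s)$, whose integral along any $v_i$-segment of $Y$ is $O(s)$. Thus
$$\mu_k(Y)\lesssim s\,h_1\cdots h_m\sum_{i=1}^m\frac{h_{i+1}^2}{h_i}\lesssim sH\,h_1\cdots h_m .$$
Since $Y$ is open, this bound passes to general $\Phi$ by mollification. Together with (5.4), it gives $\varepsilon\gtrsim1/(s^2H)$. $\square$

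The chain of ridges in this proof resembles the weights with large Hessians that Catlin [6] builds near boundaries of finite type.

*Remark 8.* The upper bound needs some hypothesis. Suppose that $\Sigma$ is the quadric $x_3=x_1x_2$ near the origin, an interior point of $W$, and take $k=e_1$. Then $Y_k$ is a strip of width $\asymp1/s$ parallel to $k'$, so $\mu_k(Y_k)\lesssim1$. Proposition 3 gives $\mathrm{gap}_s\gtrsim s^{-2}$, which matches the general bound of Section 3.1.

## 6. Boundaries in general position

For the risk, a random rotation can replace the curvature assumptions.

**Theorem 9.** *Let $W$ be centered at the origin and contain $\Sigma$ in its interior. For almost every rotation of $\Sigma$, with constants depending on the rotation,*
$$s^{-2D/(D-1)}\lesssim\mathrm{risk}_s\lesssim s^{-2D/(D-1)}\log^6s .$$

*Proof.* A point of $\Sigma$ farthest from the origin is definite, so Proposition 4 gives the lower bound.

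For the upper bound, let $N$ be a thin tube around $\Sigma$, and let $K=s^{1/m}$. The constants of Proposition 2 are invariant under rotations. Under a uniform random rotation, the normal at each point is uniform on the sphere, so $\mathbb E\,\sigma_k\lesssim1/(s|k|)$.

For $D\ge3$, take $G=s|x|^2$. The bound (3.1) on the risk then has expectation $O(s^{-2D/m}+s^{-3}S_3)=O(s^{-2D/m}\log s)$.

For $D=2$, define on $\Sigma$
$$\kappa=\sum_{|k|\le s}|k|^{-1}\chi_0\big(s\,\partial_k\psi/A\big),\qquad J=\frac1s+\int_\Sigma\kappa .$$
Then $\mathbb E\,J\lesssim(\log s)/s$. On each component of $\Sigma$, let $b$ be the function of mean zero whose second derivative in arc length is $\kappa$ minus its mean. We have $|b|+|b'|\lesssim J$.

Extend $b$ constantly along normals, and cut it off outside $N$. Up to a matrix of norm $O(J)$, its Hessian is positive semidefinite. On $N$, that semidefinite part is $\kappa\,\nabla t\,\nabla t^{\mathsf T}$, where $t$ is the arc length parameter of the nearest point of $\Sigma$.

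Hence $G=Cs|x|^2+(s/J)\,b$ is a potential. On $Z_k$, for $|k|\le s$, we have $\kappa\ge1/|k|$ and $|\partial_kt|\gtrsim|k|$, so we can take $H_k\gtrsim s|k|/J$. By (3.1), the risk is at most a constant times
$$s^{-4}+\frac J{s^2}\sum_{|k|\le s}\frac{\sigma_k}{|k|}\lesssim\frac{J^2}{s^2}.$$

Finally, restrict $s$ to powers of $2$. By Markov's inequality and the Borel–Cantelli lemma, almost surely the bound for $D\ge3$, or $J$ for $D=2$, is eventually at most $\log^2s$ times its mean. Since $\mathrm{risk}_s$ is nonincreasing in $s$, the claim follows. $\square$

## 7. Concluding remarks

These rates bear on the feature selection proposed in [1]. For smooth convex bodies with positive curvature and $D\ge4$, Theorem 5 and Proposition 4 show that no choice of equally many real exponents beats the dilated simplex by more than a constant factor. In the plane, a polygon with $s^2$ sides has gap $O(s^{-4})$, so integrality costs a factor $s$ in the gap but only $\log^2s$ in the risk.

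For $D\ge4$, we have not determined the gap of ordinary indefinite boundaries whose contacts all have order less than $D$. We have also not tracked how the constants depend on $D$.
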